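\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\MCX}{\mathcal{M}_{CX}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\title{Fuzzy argument insertion in Determiner Fuzzification Schemes: classification of the models on finite and infinite base sets.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy argument insertion is the property that allows a fuzzy quantified sentence to be evaluated one argument at a time. Among \textit{Determiner Fuzzification Schemes} (DFSs) it has been established for two models, $\MCX$ and, on finite base sets, $\F^{A}$. In this paper we determine all the DFSs with this property, up to a rescaling of the truth values and with no assumption on the induced connectives. On finite base sets they are exactly the models obtained by evaluating the formula of $\F^{A}$ in certain totally ordered semirings. Only $\F^{A}$ among them converges to Zadeh's model, and those with a continuous conjunction form an explicit family, indexed by a threshold and a continuous t-norm. Once an infinite base set is admitted, the addition of the semiring must be the supremum, so no extension of $\F^{A}$ keeps the property. If, in addition, the existential quantifier is the supremum of its finite disjunctions, then the models on countable base sets correspond to the continuous t-norms, and $\MCX$ is the only model that admits uncountable base sets.
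\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} methods are available for assigning a truth degree to a sentence like ``most big houses are expensive'', starting with the one of Zadeh \cite{Zadeh83}. They are surveyed in \cite{Delgado14}. To choose among them, Gl\"{o}ckner \cite{Glockner06} formulated six axioms, whose models are called \textit{Determiner Fuzzification Schemes} (DFSs). The axioms leave much freedom, and the best known models are compared by means of further properties in \cite{Diaz17}.

One of these properties is \textit{fuzzy argument insertion}. It says that the meaning of ``most big houses'' can be computed first, treated as a new quantifier, and then applied to ``expensive''. We will call a DFS with this property \textit{compositional}. Gl\"{o}ckner proved that his model $\MCX$ is compositional, and that the property singles it out among his \textit{standard} models, those built on minimum, maximum and supremum \cite[chapter 7]{Glockner06}. The probabilistic model $\F^{A}$, defined on finite base sets, is also compositional \cite{Diaz14}. D\'{\i}az-Hermida, Matabuena and Vidal \cite{Diaz19} showed that $\F^{A}$ converges to Zadeh's model and can be evaluated in polynomial time for quantitative quantifiers. They also recorded that they knew of no third compositional DFS, and of no other non-standard DFS.

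This paper determines all the compositional DFSs. The answer depends on the size of the base sets that are admitted. Up to a rescaling of the truth values, it is the following.

\begin{itemize}
\item On \textit{finite} base sets they are the versions of $\F^{A}$ over certain totally ordered semirings (theorem \ref{ThFinite}). No continuity is assumed. Those with a continuous conjunction are the models $\F^{c,\ast}$ of expression (\ref{EqHybrid}), where $c\in[0,\frac12]$ and $\ast$ is a continuous t-norm on $[0,c]$ (theorem \ref{ThContinuous}). This family contains both $\F^{A}$ and $\MCX$.
\item If some \textit{infinite} base set is admitted, they are the purely possibilistic models associated with infinitary products that distribute over suprema (theorem \ref{ThInfinite}). Again no continuity is assumed.
\item Suppose also that the existential quantifier is the supremum of its finite disjunctions. Then the models on \textit{countable} base sets correspond to the continuous t-norms, and $\MCX$ is the only model that admits an \textit{uncountable} base set. If continuity in arguments is assumed instead, $\MCX$ is already the only model that admits an infinite base set (theorem \ref{ThUnique}).
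\end{itemize}

We also obtain a converse of the convergence theorem of \cite{Diaz19}: $\F^{A}$ is the only finite compositional DFS that converges to Zadeh's model (corollary \ref{CorFA}).

The closest earlier work outside fuzzy quantification belongs to decision theory. Dubois, Pap and Prade \cite{Dubois00} showed that mixtures built from a continuous t-norm and a continuous t-conorm, the first conditionally distributive over the second, are possibilistic below a threshold and probabilistic above it; see also \cite{Klement00}. The semirings behind our models $\F^{c,\ast}$ are essentially their hybrid structures. The representation of a degree by two weights comes from binary possibilistic utility \cite{Giang05} and algebraic expected utility \cite{Weng06}. These works start from an addition and a multiplication. The DFS axioms provide no addition, and our task is to construct one. For this we use the linearization of medial operations \cite{Jezek83}, and a counting argument of the kind used to remove continuity from the characterization of quasi-arithmetic means \cite{Burai21,Kiss26}. The theorems in the last two papers require strict monotonicity, which fails already for $\MCX$. In the infinite case we adapt the well-ordering argument of Sierpi\'{n}ski \cite{Sierpinski20} and the coset argument of Vitali.

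The paper is organized as follows. We first recall the quantification framework and define the new models. We then state the DFS axioms and prove that the new models fulfill them. The next two sections show that there are no other compositional DFSs, first on finite and then on infinite base sets. A last section deals with computation. The appendix derives from the axioms the elementary rules used in the proofs.

\section{The fuzzy quantification framework}

We write $\I=[0,1]$, $h=\frac12$ and $\bar{x}=1-x$. The powerset of $E$ is $\Pw(E)$, and its fuzzy powerset is $\widetilde{\Pw}(E)$. A fuzzy set $X$ is identified with its membership function $\mu_X:E\to\I$. The axiom of choice is assumed.

\begin{definition}
An $n$-ary \textit{semi-fuzzy quantifier} on a base set $E\neq\varnothing$ is a mapping $Q:\Pw(E)^n\to\I$. An $n$-ary \textit{fuzzy quantifier} is a mapping $\widetilde{\Pw}(E)^n\to\I$.
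\end{definition}

We need to be explicit about which base sets are admitted. A \textit{domain} is either the class of all nonempty sets, or the class of nonempty sets of cardinality smaller than a given infinite cardinal.

\begin{definition}
\cite{Glockner06} A \textit{quantifier fuzzification mechanism} (QFM) $\F$ on a domain assigns, to each semi-fuzzy quantifier $Q$ whose base set is in the domain, a fuzzy quantifier $\F(Q)$ with the same arity and base set. We call $\F$ \textit{finite} if the domain consists of the finite sets, and \textit{countable} if it consists of the finite and the countably infinite sets.
\end{definition}

\begin{definition}
For an increasing bijection $\sigma:\I\to\I$, let
\[
\F^{\sigma}(Q)(X_1,\ldots,X_n)=\sigma\left(\F(\sigma^{-1}\circ Q)(\sigma^{-1}\circ X_1,\ldots,\sigma^{-1}\circ X_n)\right).
\]
The QFMs $\F$ and $\F^{\sigma}$ are said to be \textit{isomorphic}.
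\end{definition}

For a fuzzy set $X$ and a crisp set $Y$, we put $X^{Y}(e)=\mu_X(e)$ if $e\in Y$, and $X^{Y}(e)=1-\mu_X(e)$ otherwise. The finite QFM $\F^{A}$ \cite{Diaz14,Diaz19} is
\[
\F^{A}(Q)(X_1,\ldots,X_n)=\sum_{Y_1,\ldots,Y_n\in\Pw(E)}Q(Y_1,\ldots,Y_n)\prod_{k=1}^{n}\prod_{e\in E}X_k^{Y_k}(e).
\]

\section{The QFMs $\F^{R,w}$, $\F^{c,\ast}$ and $\F^{P}$}

\subsection{Finite base sets}

\begin{definition}
A \textit{scale} is a pair $(R,w)$ such that:
\begin{enumerate}
\item $R$ is a commutative semiring with unit $1$ and absorbing zero $0$, in which the relation ``$u\leq v$ if $v=u+t$ for some $t$'' is a total order;
\item $w:\I\to R$ is nondecreasing, $w(0)=0$, and $x\mapsto(w(x),w(\bar{x}))$ is a bijection from $\I$ onto $\{(u,v)\in R^2:u+v=1\}$.
\end{enumerate}
\end{definition}

A scale thus encodes each truth degree by a weight for and a weight against.

\begin{definition}
Given a scale, let $m_X(Y)=\prod_{e\in E}w(X^{Y}(e))$. We define $\F^{R,w}(Q)(X_1,\ldots,X_n)$ as the number $z\in\I$ such that
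\begin{equation}
\begin{aligned}
w(z)&=\sum_{Y_1,\ldots,Y_n}m_{X_1}(Y_1)\cdots m_{X_n}(Y_n)\,w(Q(Y_1,\ldots,Y_n)),\\
w(\bar{z})&=\sum_{Y_1,\ldots,Y_n}m_{X_1}(Y_1)\cdots m_{X_n}(Y_n)\,w(1-Q(Y_1,\ldots,Y_n)).
\end{aligned}
\label{EqModel}
\end{equation}
\end{definition}

The existence of $z$ is checked in proposition \ref{PropSound}. The scale $R=[0,\infty)$, $w(x)=x$ gives $\F^{A}$.

We now describe the scales that will account for all continuous finite models. Let $c\in[0,h]$, and let $\ast$ be a t-norm on $[0,c]$, that is, a commutative, associative and nondecreasing operation with unit $c$.

For $c=h$, let $R_{h,\ast}=([0,h],\max,\ast)$ and $w(x)=\min(x,h)$. The unit of this semiring is $h$.

For $c<h$, let $R_{c,\ast}$ be the disjoint union of $J=[0,c]$ and $(0,\infty)$. On $J$ the operations are $\max$ and $\ast$, on $(0,\infty)$ they are the usual ones, and
\[
a+t=t,\qquad at=a\qquad(a\in J,\ t\in(0,\infty)).
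\]
We put $w(x)=x\in J$ for $x\leq c$ and $w(x)=p_c(x)\in(0,\infty)$ for $x>c$, where
\[
p_c(x)=\min\left(1,\max\left(0,\frac{x-c}{1-2c}\right)\right).
\]
The semiring laws follow by distinguishing which arguments lie in $J$; for instance, $a(b+t)=a=\max(a\ast b,a)=ab+at$ for $a,b\in J$. The order places $J$ below $(0,\infty)$. The pairs with sum $1$ are $(a,1)$, $(t,1-t)$ and $(1,a)$, with $a\in J$ and $0<t<1$, so we have a scale.

We denote the resulting QFM by $\F^{c,\ast}$. It can be written without semirings.

\begin{proposition}
Let $\Pi(Q)$ be the maximum, over $Y_1,\ldots,Y_n$, of the $\ast$-product of $\min(c,Q(Y_1,\ldots,Y_n))$ and all the numbers $\min(c,X_k^{Y_k}(e))$. Then
\begin{equation}
\F^{c,\ast}(Q)(X_1,\ldots,X_n)=c+\Pi(Q)-\Pi(1-Q)+(1-2c)\,\F^{A}(p_c\circ Q)(p_c\circ X_1,\ldots,p_c\circ X_n),
\label{EqHybrid}
\end{equation}
where the last term is omitted if $c=h$.
\end{proposition}

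\begin{proof}
Every $z\in\I$ satisfies $z=c+\min(c,z)-\min(c,\bar{z})+(1-2c)p_c(z)$, with the same omission. For $c=h$ the result is then immediate from (\ref{EqModel}). For $c<h$, consider the homomorphism $R_{c,\ast}\to([0,c],\max,\ast)$ that fixes $J$ and sends $(0,\infty)$ to $c$, and the homomorphism $R_{c,\ast}\to[0,\infty)$ that sends $J$ to $0$ and fixes $(0,\infty)$. They send $w(x)$ to $\min(c,x)$ and to $p_c(x)$, respectively. Applying them to (\ref{EqModel}) identifies the three variable terms.
\end{proof}

\begin{example}
Let $X=\{0.4/e_1,0.3/e_2,0.9/e_3\}$. Expression (\ref{EqHybrid}) gives the following values, to three decimals.
\begin{center}
\small
\begin{tabular}{lcccc}
\toprule
Quantifier & $c=0$ ($\F^{A}$) & $c=0.2$, any $\ast$ & $c=h$, $a\ast b=2ab$ & $c=h$, $\ast=\min$ ($\MCX$)\\
\midrule
all & $0.108$ & $0.233$ & $0.240$ & $0.300$\\
at least two & $0.534$ & $0.467$ & $0.400$ & $0.400$\\
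\bottomrule
\end{tabular}
\end{center}
\vspace{2mm}
The identification of the last column with $\MCX$ is justified in the proof of theorem \ref{ThUnique}.
\end{example}

\subsection{Infinite base sets}

From now on $L=[0,h]$.

\begin{definition}
Consider a domain that contains an infinite set. A \textit{complete product} assigns a value $P_{i\in E}\,a_i\in L$ to each family in $L$ indexed by a set $E$ of the domain, in such a way that:
\begin{itemize}
\item[(C1)] $P$ is invariant under relabelling, $P(a)=P(a,h)=a$, and every family constantly equal to $h$ has product $h$;
\item[(C2)] $P_{i\in E}\,a_i=P_{j}\left(P_{i\in E_j}\,a_i\right)$ for every partition $(E_j)$ of $E$;
\item[(C3)] $P_{i\in E}\sup A_i=\sup\{P_{i\in E}\,a_i:a_i\in A_i\text{ for all }i\}$ for all nonempty sets $A_i\subseteq L$.
\end{itemize}
The QFM $\F^{P}$ is defined by (\ref{EqModel}) with $w(x)=\min(x,h)$, reading sums as suprema and products as $P$.
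\end{definition}

By (C3), $P$ is nondecreasing. Hence $a\ast b=P(a,b)$ is a t-norm on $L$, factors equal to $h$ can be deleted, and a factor $0$ makes the product $0$. On finite base sets $\F^{P}$ coincides with $\F^{h,\ast}$.

\section{The DFS axiomatic framework}

Let $\exists(Y)$, $\forall(Y)$ and $\pi_e(Y)$ be the truth values of $Y\neq\varnothing$, $Y=E$ and $e\in Y$. A QFM induces a negation $N$, by applying $\F(1-\pi_e)$ on a one-point base set. It induces a disjunction and a conjunction by applying $\F(\exists)$ and $\F(\forall)$ on a two-point base set. The pointwise disjunction is denoted by $\widetilde{\cup}$. For $f:E'\to E$, let $\widehat{f}(Y)=f(Y)$. The \textit{induced extension principle} is
\[
\widehat{\F}(f)(X)(e)=\F(\pi_e\circ\widehat{f}\,)(X).
\]
Finally, $Q\widetilde{\square}(Y_1,\ldots,Y_n)=N(Q(Y_1,\ldots,E\setminus Y_n))$ and $Q{\cup}(Y_1,\ldots,Y_{n+1})=Q(Y_1,\ldots,Y_n\cup Y_{n+1})$. For fuzzy quantifiers these two constructions use $N\circ X_n$ and $\widetilde{\cup}$.

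\begin{definition}
\cite{Glockner06} A QFM is a \textit{DFS} if it satisfies the conditions of table \ref{TabDFS} for all base sets of its domain.
\end{definition}

\begin{table}[!t]
\centering
\caption{The DFS axioms, for $Q:\Pw(E)^n\to\I$}
\label{TabDFS}
\begin{tabular}{llc}
\toprule
\textbf{Name} & \textbf{Condition} & \textbf{Reference}\\
\midrule
Correct generalization & $\F(Q)$ agrees with $Q$ on crisp sets, if $n\leq1$ & (Z-1)\\
Projection quantifiers & $\F(\pi_e)(X)=\mu_X(e)$ & (Z-2)\\
Dualisation & $\F(Q\widetilde{\square})=\F(Q)\widetilde{\square}$, if $n>0$ & (Z-3)\\
Internal joins & $\F(Q{\cup})=\F(Q)\widetilde{\cup}$, if $n>0$ & (Z-4)\\
Preservation of monotonicity & if $Q$ is nonincreasing in its last argument, so is $\F(Q)$ & (Z-5)\\
Functional application & $\F(Q\circ\times_{k}\widehat{f_k})=\F(Q)\circ\times_{k}\widehat{\F}(f_k)$, for $f_1,\ldots,f_n:E'\to E$ & (Z-6)\\
\bottomrule
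\end{tabular}
\end{table}

\begin{definition}[\textbf{Fuzzy argument insertion}]
\cite{Glockner06} For an $(n+1)$-ary semi-fuzzy quantifier $Q$ and a fuzzy set $A$, let $(Q\widetilde{\lhd}A)(Y_1,\ldots,Y_n)=\F(Q)(Y_1,\ldots,Y_n,A)$. A DFS is \textit{compositional} if it always satisfies
\[
\F(Q\widetilde{\lhd}A)(X_1,\ldots,X_n)=\F(Q)(X_1,\ldots,X_n,A).
\]
\end{definition}

Two more properties will appear as hypotheses. A DFS is \textit{continuous in arguments} if each $\F(Q)$ is continuous for the supremum distance between membership functions. It is \textit{coherent} (with the standard quantifiers) if $\F(\exists)(X)$ is the supremum, over the nonempty finite sets $D\subseteq E$, of the induced disjunction of the degrees $\mu_X(e)$, $e\in D$. Coherence is listed in \cite{Diaz17,Diaz19}, following \cite{Glockner06}, among the consequences of the axioms. Example \ref{ExIncoherent} shows that on infinite base sets it does not follow from table \ref{TabDFS}, so we will state it whenever it is used.

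Isomorphisms preserve all these properties. About $\MCX$ we will only need that it is a compositional DFS on all base sets, is continuous in arguments, and has negation $1-x$ \cite[chapter 7]{Glockner06}, \cite{Diaz17}.

The next lemma, proved in the appendix, shows that a compositional DFS behaves like an integral. For a unary quantifier $q$ we write $\E_Xq=\F(q)(X)$. By $X\sqcup X'$ we denote the fuzzy set determined by $X$ and $X'$ on the disjoint union of their base sets, and we regard the subsets of that union as pairs $(Y,Y')$.

\begin{lemma}
\label{LemRules}
Every compositional DFS satisfies the following rules.
\begin{itemize}
\item[(R1)] $\E$ is invariant under relabelling of the base set, and $\F(Q)(X_1,\ldots,X_n)=\E_{X_1\sqcup\cdots\sqcup X_n}Q$ for $n\geq1$.
\item[(R2)] $\E_{X\sqcup X'}q=\E_X[Y\mapsto\E_{X'}q(Y,\cdot)]=\E_{X'}[Y'\mapsto\E_Xq(\cdot,Y')]$.
\item[(R3)] $\E_X$ fixes constants and is nondecreasing in $q$. If $q$ is nondecreasing, then $\E_Xq$ is nondecreasing in $X$.
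\item[(R4)] $N$ is a decreasing involution and $\E_X(N\circ q)=N(\E_Xq)$. Moreover, $\E_X[Y\mapsto q(Y\triangle D)]=\E_{X'}q$, where $X'$ results from applying $N$ to the degrees of $X$ on $D$.
\end{itemize}
\end{lemma}

A decreasing involution $N$ has a unique fixed point $x_0$. Take an increasing bijection $\sigma:[0,x_0]\to[0,h]$ and extend it by $\sigma(x)=1-\sigma(N(x))$. Then $\F^{\sigma}$ has the \textit{standard negation} $1-x$. So, up to isomorphism, we can always assume that the negation is standard.

\section{Analysis of the behavior of the new QFMs}

\begin{proposition}
\label{PropSound}
The QFMs $\F^{R,w}$ and $\F^{P}$ are well defined, and they are compositional DFSs with the standard negation.
\end{proposition}

\begin{proof}
We treat both cases together. Sums and products can be regrouped freely, and a product of sums expands into a sum of products. For $\F^{P}$ this is given by (C1)--(C3). Therefore, for a partition $(E_j)$ of $E$ and nonempty families $\mathcal{A}_j\subseteq\Pw(E_j)$,
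\begin{equation}
\sum_{Y:\ Y\cap E_j\in\mathcal{A}_j\text{ for all }j}m_X(Y)=\prod_j\sum_{Z\in\mathcal{A}_j}m_{X|E_j}(Z).
\label{EqFactor}
\end{equation}
The partition into singletons gives $\sum_Ym_X(Y)=1$. The two right-hand sides of (\ref{EqModel}) then add up to $1$, so $z$ exists and is unique.

\textit{(Z-1), (Z-2) and (Z-3).} If $X$ is crisp, $m_X$ is $1$ at $X$ and $0$ elsewhere. By (\ref{EqFactor}), the sets containing $e$ have total weight $w(\mu_X(e))$, and the remaining sets have total weight $w(1-\mu_X(e))$. Replacing $Q$ by $1-Q$ exchanges the two lines of (\ref{EqModel}), so the negation is standard. Together with $m_{1-X}(E\setminus Y)=m_X(Y)$, this gives (Z-3).

\textit{(Z-6) and (Z-4).} Let $f:E'\to E$ and $X'=\widehat{\F}(f)(X)$. If the fibre $E'_e=f^{-1}(e)$ is empty, then $\mu_{X'}(e)=0$. Otherwise (\ref{EqFactor}) gives
\[
w(\mu_{X'}(e))=\sum_{\varnothing\neq Z\subseteq E'_e}m_{X|E'_e}(Z),\qquad w(1-\mu_{X'}(e))=m_{X|E'_e}(\varnothing).
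\]
A second application of (\ref{EqFactor}) yields $m_{X'}(Y')=\sum_{Y:f(Y)=Y'}m_X(Y)$, an empty sum being $0$. Substitution in (\ref{EqModel}) proves (Z-6). When $f:E\sqcup E\to E$ identifies the two copies, the displayed equations are those that define the induced disjunction. The same identity then proves (Z-4).

\textit{(Z-5).} Let $x\leq x'$ be encoded by $(u,v)$ and $(u',v')$. Write $u'=u+s$ and $v=v'+s'$, and put $t=us'+vs$. Then
\begin{align*}
u'&=u'(u+v)=uu'+uv'+us'+vs=u+t,\\
v&=v(u'+v')=vv'+uv'+us'+vs=v'+t.
\end{align*}
Thus the weights $u,t,v'$ on the pairs $(1,1),(0,1),(0,0)$ have marginals $(u,v)$ and $(u',v')$. Given $X_n\leq X_n'$, multiply these weights over $e\in E$. We obtain weights on the pairs $Y\subseteq Y'$ whose marginals are $m_{X_n}$ and $m_{X'_n}$. If $Q$ is nonincreasing in its last argument, a termwise comparison shows that the corresponding results satisfy $w(z')\leq w(z)$ and $w(1-z')\geq w(1-z)$. As $w$ is nondecreasing and the encoding is injective, $z'\leq z$.

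\textit{Argument insertion.} By (\ref{EqModel}), $w((Q\widetilde{\lhd}A)(Y_1,\ldots,Y_n))=\sum_Zm_A(Z)\,w(Q(Y_1,\ldots,Y_n,Z))$, and similarly for the negation. Substituting these two identities in (\ref{EqModel}) proves the property.
\end{proof}

The conjunction induced by $\F^{c,\ast}$ is $\ast$ on $[0,c]^2$, a rescaled product on $[c,1-c]^2$, and the minimum elsewhere.

\section{Classification on finite base sets}

\subsection{The representation theorem}

\begin{theorem}
\label{ThFinite}
A finite QFM is a compositional DFS if and only if it is isomorphic to $\F^{R,w}$ for some scale. The scale can be chosen of one of the following types, with a threshold $c$.
\begin{itemize}
\item Type I ($c=h$): it is $R_{h,\ast}$ for a t-norm $\ast$ on $L$.
\item Type II ($c<h$): $R$ is the disjoint union of $(0,\infty)$ and an ideal $J$, with $a+t=t$ for $a\in J$ and $t\in(0,\infty)$. The map $w$ sends $[0,c]$ bijectively onto $J$, and equals $p_c$ on $(c,1]$.
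\end{itemize}
\end{theorem}

Proposition \ref{PropSound} proves one implication, and we first outline the other. A compositional DFS is determined by its action on a one-point base set. There, the membership degree $h$ acts like an average $\oplus$. We turn this average into a sum by formally dividing by $h$, which produces a semiring. The division can identify different truth degrees, but we will see that it never identifies two degrees and also their negations. Finally, a real interval has no room for uncountably many disjoint subintervals, and this forces the semiring to be of one of the two types.

In the rest of this subsection $\F$ is a finite compositional DFS with the standard negation. Let $[x;a,b]$ be the value, at the membership degree $x$, of the one-point quantifier that takes the value $a$ on the full set and $b$ on the empty set. By (Z-1), (Z-2) and lemma \ref{LemRules}, it is nondecreasing in $a$ and $b$, and
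\begin{gather*}
[x;a,a]=[1;a,b]=a,\qquad[x;1,0]=x,\qquad[\bar{x};a,b]=[x;b,a],\qquad\overline{[x;a,b]}=[x;\bar{a},\bar{b}].
\end{gather*}
Rule (R2) on two points gives
\begin{equation}
\big[x;[y;a,b],[y;a',b']\big]=\big[y;[x;a,a'],[x;b,b']\big].
\label{EqMedial}
\end{equation}

The induced conjunction is $x\odot a=[x;a,0]$. It is a t-norm, since its iterates are the values of $\F(\forall)$, which is symmetric. We write $h_n$ for the $n$-th $\odot$-power of $h$, with $h_0=1$.

Put $a\oplus b=[h;a,b]$. This operation is commutative, idempotent and nondecreasing, and $a\oplus0=h\odot a$. From (\ref{EqMedial}),
\begin{align}
(a\oplus b)\oplus(a'\oplus b')&=(a\oplus a')\oplus(b\oplus b'),\label{EqBisym}\\
x\odot(a\oplus b)&=(x\odot a)\oplus(x\odot b),\label{EqDistr}\\
(x\odot a)\oplus(\bar{x}\odot b)&=h\odot[x;a,b].\label{EqHalf}
\end{align}
Indeed, the left-hand side of (\ref{EqHalf}) is $[x;a,0]\oplus[x;0,b]=[x;a\oplus0,b\oplus0]=[x;a,b]\oplus0$.

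\begin{lemma}
\label{LemSemiring}
There are a commutative semiring $R$, with a total order in which $0$ is least and both operations are nondecreasing, and a nondecreasing map $w:\I\to R$, such that $w(0)=0$, $w(1)=1$ and
\begin{equation}
w([x;a,b])=w(x)w(a)+w(\bar{x})w(b).
\label{EqLinear}
\end{equation}
The element $2=1+1$ has inverse $w(h)$, and every element of $R$ has the form $2^nw(a)$. Moreover, $w(a)=w(b)$ if and only if $h_n\odot a=h_n\odot b$ for all large $n$.
\end{lemma}

\begin{proof}
On $\I\times\mathbb{N}$, put $(a,n)\leq(b,k)$ if $h_{j+k}\odot a\leq h_{j+n}\odot b$ for some $j$, and hence for all large $j$. This is a total preorder. Let $R$ be its quotient, and $\langle a,n\rangle$ the class of $(a,n)$. Since $\langle a,n\rangle=\langle h\odot a,n+1\rangle$, finitely many elements can always be written with the same second coordinate. Define
\[
\langle a,n\rangle\langle b,k\rangle=\langle a\odot b,n+k\rangle,\qquad\langle a,n\rangle+\langle b,n\rangle=\langle a\oplus b,n+1\rangle.
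\]
By (\ref{EqDistr}) and the t-norm laws, these operations are well defined, commutative and nondecreasing, and the product is associative and distributes over the sum. The unit is $\langle1,0\rangle$. The zero is $\langle0,0\rangle$, because $a\oplus0=h\odot a$. The sum is associative, since
\[
(\langle a,n\rangle+\langle b,n\rangle)+\langle d,n\rangle=\langle(a\oplus b)\oplus(d\oplus0),n+2\rangle
\]
is symmetric in $a,b,d$ by (\ref{EqBisym}). With $w(a)=\langle a,0\rangle$, expression (\ref{EqHalf}) becomes (\ref{EqLinear}). The remaining assertions follow from $2=\langle1,1\rangle$ and the definition of the preorder.
\end{proof}

In particular, $w(x)+w(\bar{x})=1$ and $w(x\odot a)=w(x)w(a)$. The next lemma shows that the construction loses no information.

\begin{lemma}
\label{LemInjective}
If $w(x)=w(y)$ and $w(\bar{x})=w(\bar{y})$, then $x=y$.
\end{lemma}

\begin{proof}
Choose $n\geq1$ with $h_n\odot x=h_n\odot y$ and $h_n\odot\bar{x}=h_n\odot\bar{y}$. Let $T_t(a)=a\oplus t$. As $t=[t;1,0]$, induction with (\ref{EqMedial}) gives
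\[
T_t^n(a)=[t;T_1^n(a),T_0^n(a)]=\big[t;\overline{h_n\odot\bar{a}},\,h_n\odot a\big].
\]
Hence $T_t^n(x)=T_t^n(y)$ for every $t$. Taking $t=x$ we obtain $T_x^n(y)=x$.

We claim that $T_x^2(z)=x$ implies $T_x(z)=x$. Put $r=x\oplus z$, so that $x\oplus r=x$. Using (\ref{EqBisym}) in two ways,
\begin{align*}
x\oplus(r\oplus z)&=(x\oplus r)\oplus(z\oplus r)=(x\oplus z)\oplus(r\oplus r)=r,\\
x\oplus(r\oplus z)&=(x\oplus x)\oplus(r\oplus z)=(x\oplus r)\oplus(x\oplus z)=x.
\end{align*}
This proves the claim. Applying it repeatedly to $T_x^n(y)=x$ gives $x\oplus y=x$. By symmetry, $x\oplus y=y$.
\end{proof}

\begin{lemma}
\label{LemTypes}
The pair $(R,w)$ is a scale. If $2=1$ in $R$, it is of type I. Otherwise $(R,w\circ\sigma^{-1})$ is of type II, for an increasing bijection $\sigma$ of $\I$ that commutes with $x\mapsto\bar{x}$.
\end{lemma}

\begin{proof}
\textbf{Case 1:} $2=1$. Then $R=w(\I)$ and $w(h)=1$, so $w=1$ on $[h,1]$. By lemma \ref{LemInjective}, $w$ is an order isomorphism from $L$ onto $R$. It carries $\odot$ to the product. The sum is the maximum, because $\max(u,v)\leq u+v\leq2\max(u,v)$. Hence the scale is $R_{h,\ast}$, with $\ast$ the restriction of $\odot$ to $L$.

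\textbf{Case 2:} $2\neq1$. We will use twice the following observation:
\begin{quote}
$(\dagger)$ A family of disjoint convex subsets of $R$, each with at least two points, is countable.
\end{quote}
Indeed, such a subset contains two points $2^nw(a)<2^nw(b)$. It then contains $2^nw(r)$ for a rational $r\in(a,b)$, and there are only countably many points of this form.

\textit{The standard part.} As $2$ is invertible, the nonnegative dyadic rationals map to $R$ by a nondecreasing homomorphism. This map is injective. Otherwise $k=k+1$ would hold in $R$ for some integer $k$, hence $2^n=2^{n+1}$ for large $n$, and $1=2$. Every element of $R$ is bounded by a power of $2$, so we can define the real number
\[
\st(u)=\inf\{d:d\text{ is dyadic and }u\leq d\}.
\]
Enclosing elements between dyadics shows that $\st:R\to[0,\infty)$ is a nondecreasing homomorphism. The image of the nondecreasing function $p=\st\circ\,w:\I\to\I$ contains $0$ and $1$, and it is closed under midpoints by (\ref{EqLinear}). So $p$ has no jumps and is onto $\I$. Consequently, $\st$ is onto $[0,\infty)$.

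\textit{Its fibres.} The fibres of $\st$ are convex. By $(\dagger)$, all but countably many are singletons. Let $\st(u)=\st(u')=t>0$. Choose $x$ such that the fibres over $p(x)t$ and $(1-p(x))t$ are singletons. Then
\[
u=w(x)u+w(\bar{x})u=w(x)u'+w(\bar{x})u'=u'.
\]
Thus every fibre over a positive number is a singleton. We can therefore identify $R$ with the disjoint union of $(0,\infty)$ and the ideal $J=\st^{-1}(0)$, and $a+t=t$ for $a\in J$ and $t\in(0,\infty)$.

\textit{The encoding.} We have $p^{-1}(0)=[0,c]$ for some $c<h$, and $w=1$ on $[1-c,1]$. By lemma \ref{LemInjective}, $p$ is strictly increasing on $(c,1-c)$ and $w$ is injective on $[0,c]$. For $a\leq c$, expression (\ref{EqLinear}) gives $w([a;1,a])=2w(a)$. So $w([0,c])$ is closed under doubling, and it equals $J$. Now let $u+v=1$, with $u\leq v$, say. Then $u=w(x)$ for some $x$. The elements $v$ and $w(\bar{x})$ have the same positive standard part, so they are equal. The encoding is therefore bijective.

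\textit{The order.} Since $v\leq v+t$ always holds, it remains to show that $v<u$ implies $u=v+t$ for some $t\in R$. Suppose first that $su=s'u$ for some reals $0<s<s'$. Then $u=(s'/s)^nu\geq2u$ for large $n$, and hence $u=v+u$. Otherwise the convex sets
\[
G_r=\{z\in R:su\leq z\leq s'u\text{ for all reals }0<s<r<s'\},\qquad r>0,
\]
are disjoint. Multiplication by $r$ maps $G_1$ bijectively onto $G_r$, so $(\dagger)$ forces $G_r=\{ru\}$ for all $r$. Let $r=\inf\{s>0:v\leq su\}$. If $r>0$, then $v\in G_r$, so $v=ru$ with $r<1$, and $u=v+(1-r)u$. If $r=0$, then $v+u\in G_1$, so $u=v+u$.

Finally, let $\sigma(x)=c+(1-2c)p(x)$ on $[c,1-c]$, and $\sigma(x)=x$ elsewhere.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThFinite}]
We can assume that the negation is standard. By (R2), (\ref{EqLinear}) and induction on $|E|$,
\[
w(\E_Xq)=\sum_Ym_X(Y)\,w(q(Y)).
\]
By (R1) and (R4), this gives both lines of (\ref{EqModel}); the nullary case is (Z-1). Hence $\F=\F^{R,w}$. In the second case of lemma \ref{LemTypes}, $\F^{\sigma}=\F^{R,w\circ\sigma^{-1}}$.
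\end{proof}

\subsection{The continuous models}

\begin{theorem}
\label{ThContinuous}
For a finite QFM $\F$ the following conditions are equivalent:
\begin{enumerate}
\item $\F$ is a compositional DFS whose induced conjunction is continuous;
\item $\F$ is a compositional DFS that is continuous in arguments;
\item $\F$ is isomorphic to $\F^{c,\ast}$, for some $c\in[0,h]$ and some continuous t-norm $\ast$ on $[0,c]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{PropSound} and expression (\ref{EqHybrid}) show that 3) implies 2), which clearly implies 1). Assume 1), and take $\F=\F^{R,w}$ as in theorem \ref{ThFinite}. For type I, $\ast$ is a restriction of $\odot$ and we are done.

For type II, $x,y>c$ implies $w(x\odot y)=w(x)w(y)\notin J$, that is, $x\odot y>c$. By continuity, $c\odot c=c$. Each $a\leq c$ has the form $c\odot b$ by the intermediate value theorem, so $c\odot a=a$. Hence $\odot$ restricts to a continuous t-norm $\ast$ on $[0,c]$, and $x\odot a=a$ whenever $a\leq c\leq x$. In $R$ this says that $tu=u$ for $u\in J$ and $0<t\leq1$. Multiplying by $1/t$ extends the identity to all $t>0$. In particular $2u=u$, so the sum on $J$ is the maximum. The scale is therefore $R_{c,\ast}$.
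\end{proof}

An isomorphism between $\F^{h,\ast}$ and $\F^{h,\ast'}$ fixes $h$ and restricts to an isomorphism between the two t-norms. Ordinal sums \cite{Klement00} of sequences of product and \L ukasiewicz t-norms thus provide continuum many non-isomorphic continuous models.

\subsection{Characterization of the $\F^{A}$ QFM}

For a continuous $g:\I\to\I$, let $Q_{g,m}(Y)=g(|Y|/m)$ on a base set of $m$ elements. The limit theorem of \cite{Diaz19} includes the fact that $\F^{A}$ satisfies
\begin{equation}
\lim_{m\to\infty}\F(Q_{g,m})(\{x/e_1,\ldots,x/e_m\})=g(x)\qquad\text{for all such }g\text{ and all }x\in\I,
\label{EqZadeh}
\end{equation}
where $g(x)$ is the value given by Zadeh's model.

\begin{corollary}
\label{CorFA}
A finite compositional DFS is isomorphic to $\F^{A}$ if and only if its conjunction is strictly increasing on $(0,1]^2$. It is equal to $\F^{A}$ if and only if it satisfies (\ref{EqZadeh}).
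\end{corollary}

\begin{proof}
Only sufficiency needs a proof. Let $\F^{\sigma}=\F^{R,w}$ be as in theorem \ref{ThFinite}, with conjunction $\odot$. If $c=0$, then $\F^{\sigma}=\F^{A}$. In both types $h\odot(1-c)=h=h\odot1$, so strict monotonicity forces $c=0$.

Now assume (\ref{EqZadeh}). Put $x_0=\sigma^{-1}(h)$, and choose $g$ with $g(x_0)=0$ and $g(1)=1$. Then $Q_{g,m}\geq\forall$, so
\[
\sigma\big(\F(Q_{g,m})(\{x_0/e_1,\ldots,x_0/e_m\})\big)\geq h_m\geq c.
\]
The left-hand side tends to $0$. Hence $c=0$ and $\F^{\sigma}=\F^{A}$. Applying (\ref{EqZadeh}) for $\F^{A}$ to $\sigma\circ g$ shows that the limit for $\F$ is always $g(\sigma(x))$. Taking for $g$ the identity, we get $\sigma(x)=x$.
\end{proof}

\section{Classification on infinite base sets}

\subsection{The representation theorem}

\begin{theorem}
\label{ThInfinite}
On a domain that contains an infinite set, the compositional DFSs with the standard negation are exactly the QFMs $\F^{P}$, where $P$ is a complete product. The product $P$ is the restriction of $\F(\forall)$ to fuzzy sets with values in $L$. In particular, no compositional DFS on such a domain extends $\F^{A}$.
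\end{theorem}

The idea is that (R2) is a Fubini theorem for \textit{all} functions. Applied to a well-ordering of $\Pw(E)$, it produces $2^{|E|}$ disjoint events, each of weight at least one half. This is impossible in a scale of type II. In a scale of type I, it shows that the supremum of $2^{|E|}$ numbers is itself computed by one of the integrals $\E_X$. By (R2) again, every integral then commutes with such suprema.

\medskip
\begin{proof}
Proposition \ref{PropSound} gives one inclusion. Also, for $X$ with values in $L$ we have $\F^{P}(\forall)(X)\leq h$, since $\forall\leq\pi_e$, so (\ref{EqModel}) shows that this value is $P_e\,\mu_X(e)$.

Conversely, let $\F$ be a compositional DFS with the standard negation. Let $(R,w)$ be the scale that lemma \ref{LemSemiring} associates with its restriction to finite sets. By (R2) with a one-point factor,
\[
\E_X(q\oplus q')=\E_Xq\oplus\E_Xq',\qquad\E_X(a\odot q)=a\odot\E_Xq.
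\]
For disjoint $\mathcal{A},\mathcal{B}\subseteq\Pw(E)$, the indicator functions satisfy $1_{\mathcal{A}}\oplus1_{\mathcal{B}}=h\odot1_{\mathcal{A}\cup\mathcal{B}}$. Apply $\E_X$, then $w$, and multiply by $2$. It follows that
\[
\nu_X(\mathcal{A})=w(\E_X1_{\mathcal{A}})
\]
is a finitely additive and monotone function with values in $R$, of total weight $1$.

\textbf{Step 1: the scale is of type I.} Let $E$ be any infinite base set, and let $U$ be the fuzzy set constantly equal to $h$. The set $\Omega=\Pw(E)$ is a group under $\triangle$, and $\nu_U$ is translation invariant by (R4). Its cardinality $\kappa=2^{|E|}$ has uncountable cofinality, by K\"{o}nig's theorem. Well-order $\Omega$ by a relation $\preceq$ of order type $\kappa$, and put
\[
\mathcal{D}=\{(Y,Z):Y\preceq Z\},\qquad\mathcal{B}_Z=\{Y:Y\preceq Z\},\qquad\varphi(Z)=\E_U1_{\mathcal{B}_Z}.
\]
The set $\mathcal{D}$ and its transpose cover $\Omega^2$, and they have the same weight by (R1). Hence $\nu_{U\sqcup U}(\mathcal{D})\geq2^{-1}$ in $R$.

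The real function $\varphi$ is nondecreasing along $\preceq$. Every countable subset of $\Omega$ is bounded, so $\varphi$ attains its supremum at some $Z_0$. By (R2) and (R3),
\[
\E_{U\sqcup U}1_{\mathcal{D}}=\E_U\varphi\leq\varphi(Z_0).
\]
Thus $\nu_U(\mathcal{B}_{Z_0})\geq2^{-1}$. The subgroup $H$ generated by $\mathcal{B}_{Z_0}$ has cardinality smaller than $\kappa$. It therefore has $\kappa$ cosets, each of weight at least $2^{-1}$. Three of them give $3\leq2$ in $R$, which excludes the second case of lemma \ref{LemTypes}.

From now on $R=(L,\max,\ast)$ and $w(x)=\min(x,h)=h\odot x$. We have proved that $\E_U1_C\geq h$ for each coset $C$ of $H$.

\textbf{Step 2: integrals commute with suprema.} Let $(a_C)$ be a family in $L$ indexed by the cosets. The function $Z\mapsto a_{Z\triangle H}$ is at most $\sup_Ca_C$. For each $C$ it is at least $a_C\odot1_C$, whose integral under $\E_U$ is $a_C$. Hence
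\[
\E_U[Z\mapsto a_{Z\triangle H}]=\sup_Ca_C.
\]
Take any $X\in\widetilde{\Pw}(E)$ and functions $q_C:\Omega\to L$. Applying (R2) to $(Y,Z)\mapsto q_{Z\triangle H}(Y)$, with the fuzzy set $X\sqcup U$, gives
\[
\E_X\sup_Cq_C=\sup_C\E_Xq_C.
\]
For an arbitrary $q$, the function $h\odot q$ is the supremum of the $\kappa$ functions $w(q(Y))\odot1_{\{Y\}}$. Write $\Lambda=\F(\forall)$. By (R4), $\E_X1_{\{Y\}}=\Lambda(X^{Y})$. We conclude that
\begin{equation}
w(\E_Xq)=\sup_{Y}\ w(\Lambda(X^{Y}))\ast w(q(Y)).
\label{EqSup}
\end{equation}
For finite $E$ this identity is already known.

\textbf{Step 3: $\Lambda$ defines a complete product.} Let $f$ send each element of $E$ to its block in a partition $(E_j)$. By (R2) and (R3), $\widehat{\F}(f)(X)(j)=\F(\exists)(X|E_j)$. Applying (Z-6) to $\exists$ and dualising, we get
\[
\Lambda(X)=\Lambda\big(j\mapsto\Lambda(X|E_j)\big).
\]
Let $P$ be the restriction of $\Lambda$ to families in $L$. It has values in $L$, because $\forall\leq\pi_e$, and it is nondecreasing. We have just proved (C2). Expression (\ref{EqSup}) with $X=U$ and $q=1$ gives $\Lambda(U)=h$, and (C1) follows. Grouping $X\sqcup U$ in two ways, we obtain
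\[
P_e\,w(\mu_X(e))=\Lambda(X\sqcup U)=\Lambda(X)\odot h=w(\Lambda(X)).
\]
So $w(\Lambda(X^{Y}))=m_X(Y)$, and (\ref{EqSup}), (R1) and (R4) give (\ref{EqModel}).

It remains to prove the inequality $\leq$ in (C3), as the other one is monotonicity. Let $s_i=\sup A_i$, and choose $a_{ik}\in A_i$, $k\in\mathbb{N}$, with $\sup_ka_{ik}=s_i$. Regard $X=(a_{ik})$ as a fuzzy set on $E\times\mathbb{N}$, and let $f$ be the projection onto $E$. Since all the degrees lie in $L$, the weight $m_X(Y)$ is the $P$-product of the degrees of the elements of $Y$, and it is $h$ for $Y=\varnothing$. The same holds on each row. By (\ref{EqModel}), $\F(\exists)$ therefore takes the value $s_i$ on row $i$. Now (Z-6) and (\ref{EqSup}) give
\[
P_i\,s_i=w\big(\E_X(\forall\circ\widehat{f}\,)\big)=\sup\{m_X(Y):Y\text{ meets every row}\}.
\]
Such a set $Y$ contains a point $(i,k(i))$ for each $i$, and then $m_X(Y)\leq P_i\,a_{ik(i)}$. This proves (C3).
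\end{proof}

\subsection{Characterization of the $\MCX$ QFM}

\begin{lemma}
\label{LemCoherent}
$\F^{P}$ is coherent if and only if
\begin{equation}
P_{i\in E}\,a_i=\inf\{P_{i\in D}\,a_i:\varnothing\neq D\subseteq E,\ D\text{ finite}\}
\label{EqInf}
\end{equation}
for all families in $L$.
\end{lemma}

\begin{proof}
Coherence gives (\ref{EqInf}) by duality. Conversely, by (\ref{EqModel}) and (\ref{EqFactor}), the number $z=\F^{P}(\exists)(X)$ is determined by
\[
w(z)=\sup_ew(\mu_X(e)),\qquad w(\bar{z})=P_e\,w(1-\mu_X(e)).
\]
The same equations hold on each finite subset. If (\ref{EqInf}) holds, the continuity of $w$ shows that the supremum of the finite disjunctions has the same encoding as $z$.
\end{proof}

\begin{theorem}
\label{ThUnique}
Up to isomorphism:
\begin{enumerate}
\item The countable, coherent and compositional DFSs are exactly the QFMs $\F^{P}$ in which $P$ is the infimum of the finite products of a continuous t-norm on $L$.
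\item On a domain that contains an uncountable set, $\MCX$ is the only coherent compositional DFS.
\item On a domain that contains an infinite set, $\MCX$ is the only compositional DFS that is continuous in arguments.
\end{enumerate}
\end{theorem}

\begin{proof}
By theorem \ref{ThInfinite} it is enough to consider the models $\F^{P}$. We start with the last assertion.

\textit{Assertion 3).} Fix an infinite $E$, and let $\lambda(a)=P_{i\in E}\,a$. This function is continuous, with $\lambda(0)=0$ and $\lambda(h)=h$, so it is onto $L$. Since $|E\times E|=|E|$, conditions (C1) and (C2) give $\lambda\circ\lambda=\lambda$. Hence $\lambda$ is the identity, and
\[
\inf_ia_i=\lambda\big(\inf_ia_i\big)\leq P_i\,a_i\leq\inf_ia_i.
\]
Finite families can be padded with $h$, so $P=\inf$. The model $\MCX$ satisfies the hypotheses, and therefore $\MCX=\F^{\inf}$. In particular, it is coherent and restricts to $\F^{h,\min}$ on finite sets.

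\textit{Assertion 1), necessity.} Assume (\ref{EqInf}). We will show that, for $b<a$ in $L$, there is a $y$ with $a\ast y=b$. Each nondecreasing map $y\mapsto a\ast y$ is then onto $[0,a]$ and so continuous. As $\ast$ is monotone, it is then jointly continuous.

Put $a_0=a$. Given $a_n\geq b$, let
\[
s_n=\inf\{a_n\ast y:y\in L,\ a_n\ast y\geq b\},
\]
and choose $y_n$ such that $a_{n+1}=a_n\ast y_n$ lies in $[b,s_n+2^{-n}]$. Let $d=\inf_na_n\geq b$. By (\ref{EqInf}) and (C2),
\[
d=a_n\ast P(y_n,y_{n+1},\ldots)\qquad\text{for every }n.
\]
So it suffices to prove that $d=b$. If $d\ast y\geq b$, the last identity gives $d\ast y\geq s_n\geq d-2^{-n}$ for every $n$. Therefore
\begin{equation}
d\ast y=d\quad\text{or}\quad d\ast y<b\qquad\text{for every }y\in L.
\label{EqGap}
\end{equation}
Let $S=\{y\in L:d\ast y=d\}$. Take $z_k\in S$ tending to $\inf S$, and put $z=P_k\,z_k\leq\inf S$. By (C2) and (\ref{EqInf}), $d\ast z=d$. Suppose that $d>b$. Then $z\geq d>0$, and (\ref{EqGap}) gives $d\ast y<b$ for all $y<z$. By (C3), $d=\sup_{y<z}d\ast y\leq b$, a contradiction.

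\textit{Assertion 1), sufficiency.} Let $\ast$ be continuous, and define $P$ on countable families as the infimum of the finite products. Condition (C1) is clear. Condition (C2) holds because, by continuity, infima can be taken out of finite products. In (C3), finite families are covered by continuity, and the inequality $\geq$ by monotonicity. Let $s_i=\sup A_i$ for $i\geq1$, and let $\beta<P_i\,s_i$. By continuity we can choose $a_1\in A_1$, $a_2\in A_2,\ldots$ successively so that
\[
a_1\ast\cdots\ast a_n\ast P(s_{n+1},s_{n+2},\ldots)>\beta\qquad\text{for every }n.
\]
Then $P_i\,a_i\geq\beta$, which proves (C3). Proposition \ref{PropSound} and lemma \ref{LemCoherent} complete the argument.

\textit{Assertion 2).} By 1), $\ast$ is continuous. Its idempotents form a closed set that contains $0$ and $h$. If this set is not $L$, there are idempotents $u<v$ with no idempotent between them. Choose a sequence $a_k$ in $(u,v)$ that increases to $v$. By (C2), the countable product $P(a_k,a_k,\ldots)$ is idempotent. It is at most $a_k$, and hence at most $u$.

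Let $E$ be uncountable, and put $A_i=\{a_k:k\in\mathbb{N}\}$ for every $i\in E$. Every choice from these sets repeats some $a_k$ infinitely often, so its product is at most $u$. By (C3), $P_{i\in E}\,v\leq u$. But (\ref{EqInf}) gives $P_{i\in E}\,v=v$. Hence every element is idempotent, $\ast=\min$ and $P=\inf$.
\end{proof}

Assertion 2) is false without coherence, and assertion 3) is false without continuity.

\begin{example}
\label{ExIncoherent}
Call a family in $L$ \textit{low} if, for every $\varepsilon>0$, infinitely many of its terms are smaller than $\frac14+\varepsilon$. Let $P$ be $0$ on low families, and the infimum on the others. Condition (C1) is clear.

For (C2), a family is low exactly when one of its blocks is low or the family of the infima of the blocks is low. In that case both sides are $0$, and otherwise both are the infimum.

For (C3), if $(\sup A_i)$ is low, so is every choice from the sets $A_i$. If it is not low and $\delta>0$ is small, a choice with $a_i\geq\sup A_i-\delta$ is not low, and its product is within $\delta$ of $P_i\sup A_i$.

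Thus $\F^{P}$ is a compositional DFS on all base sets that agrees with $\MCX$ on the finite ones. On an infinite base set, $\F^{P}(\exists)$ takes the value $1$ at the fuzzy set constantly equal to $\frac34$, although all its finite disjunctions are $\frac34$.
\end{example}

\section{Efficient implementation of the models}

The exact algorithms of \cite{Diaz19} combine the weights only by sums and products, so they carry over to every scale. Fix $n$ and $r$. Let $E=\{e_1,\ldots,e_m\}$, and let $Q=q(|\Phi_1|,\ldots,|\Phi_r|)$ depend on the cardinalities of $r$ Boolean combinations of its $n$ arguments.

For a membership pattern $l\in\{0,1\}^n$, let $\delta(l)\in\{0,1\}^r$ indicate which combinations contain an element with that pattern. Let $v_k(l)$ be the product over $j$ of $w(\mu_{X_j}(e_k))$ if $l_j=1$, and of $w(1-\mu_{X_j}(e_k))$ if $l_j=0$. Starting from the function $f_0$ on $\mathbb{Z}^r$ that is $1$ at the origin and $0$ elsewhere, compute
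\[
f_k(\mathbf{i})=\sum_{l\in\{0,1\}^n}v_k(l)\,f_{k-1}(\mathbf{i}-\delta(l)),\qquad k=1,\ldots,m.
\]
By distributivity, the two sums in (\ref{EqModel}) are $\sum_{\mathbf{i}}f_m(\mathbf{i})w(q(\mathbf{i}))$ and $\sum_{\mathbf{i}}f_m(\mathbf{i})w(1-q(\mathbf{i}))$. Each table has at most $(m+1)^r$ nonzero entries, so $O(m^{r+1})$ semiring operations suffice.

For $\F^{c,\ast}$, expression (\ref{EqHybrid}) reduces the computation to two runs of this recursion, one with $(+,\times)$ and one with $(\max,\ast)$. Counting an evaluation of $\ast$ as one operation, the order of complexity is the one obtained in \cite{Diaz19} for $\F^{A}$.

\section{Conclusions}

We have classified the DFSs that fulfill fuzzy argument insertion. Although the axioms mention neither probabilities nor sums, every such model is given, up to isomorphism, by the formula of $\F^{A}$ in an ordered semiring. On finite base sets, the continuous models treat the degrees between $c$ and $1-c$ as probabilities and the more extreme degrees as possibilities. The models $\F^{A}$ and $\MCX$ lie at the two ends of this family, and convergence to Zadeh's model selects $\F^{A}$.

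On infinite base sets the probabilistic part disappears. Under coherence, countable base sets leave the choice of a continuous t-norm, and uncountable ones leave only $\MCX$.

Two limits of these results should be kept in mind. We have not classified the DFSs that fail fuzzy argument insertion. Also, the results for infinite base sets rely on the requirement that a QFM be defined for every semi-fuzzy quantifier, so they do not exclude a probabilistic theory restricted to measurable quantifiers.

\appendices
\section{Derivation of the rules (R1)--(R4)}

Apart from (R2), these rules are familiar properties of DFSs \cite[chapter 4]{Glockner06}. We derive them here to make clear that they hold on every domain.

\medskip
\begin{proof}[Proof of lemma \ref{LemRules}]
A constant quantifier $q$ is nonincreasing. By (Z-5), $\E_Xq$ lies between its values at $X=E$ and at $X=\varnothing$. By (Z-1), it is that constant.

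If $f:E'\to E$ is injective, each $\pi_e\circ\widehat{f}$ is a projection or the constant $0$. So $\widehat{\F}(f)(X)$ is the fuzzy set $X^{\circ}$ obtained by transporting $X$ and padding it with zeros. By (Z-6),
\begin{equation}
\E_{X^{\circ}}q=\E_X(q\circ\widehat{f}\,).
\label{EqPad}
\end{equation}
This includes invariance under relabelling. Applied to $\exists$ on two points, it also shows that $0$ is a two-sided unit of the induced disjunction. Repeated use of (Z-4) then gives, for a unary quantifier $q$ on a disjoint union of $n$ base sets,
\begin{equation}
\F(q{\cup}\cdots{\cup})(X_1^{\circ},\ldots,X_n^{\circ})=\E_{X_1\sqcup\cdots\sqcup X_n}q.
\label{EqJoin}
\end{equation}

\textit{(R1).} Let $q$ be $Q$, read as a unary quantifier on $n$ disjoint copies of $E$, and let $f_k$ be the inclusions of the copies. Then $Q=(q{\cup}\cdots{\cup})\circ\times_k\widehat{f_k}$. Apply (Z-6) and (\ref{EqJoin}).

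\textit{(R2).} Insert the last argument in (\ref{EqJoin}) for $n=2$, and use (\ref{EqPad}). This gives
\[
\E_{X\sqcup X'}q=\E_X[Y\mapsto\E_{Y\sqcup X'}q].
\]
The same identity with the factors exchanged, followed by (Z-1), gives
\[
\E_{Y\sqcup X'}q=\E_{X'}[Y'\mapsto\E_{Y\sqcup Y'}q]=\E_{X'}q(Y,\cdot).
\]
This proves the first equality of (R2). The second one is symmetric.

\textit{(R4).} Apply (Z-3) to the binary quantifier $Q(Y,Y')=q(Y)$. By (R1) and (R2), the second argument can be dropped, and we get $\E_X(N\circ q)=N(\E_Xq)$. By (Z-1) and (Z-5), $N$ exchanges $0$ and $1$ and is nonincreasing. On a one-point base set,
\[
N(N(x))=\E_x\big(N\circ(1-\pi_e)\big)=\E_x\pi_e=x.
\]
The unary case of (Z-3) now gives the last assertion of (R4) for $D=E$. The general case follows by applying (R2) to $D$ and its complement.

\textit{(R3).} Constants were treated above. Given $q\leq q'$, let $Q(Y,Y')$ be $q'(Y)$ if $Y'=\varnothing$, and $q(Y)$ otherwise. This quantifier is nonincreasing in its last argument. By (Z-5), (R1), (R2) and (Z-1),
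\[
\E_Xq=\F(Q)(X,E)\leq\F(Q)(X,\varnothing)=\E_Xq'.
\]
Finally, if $q$ is nondecreasing, apply (Z-5) to $N\circ q$ and use (R4).
\end{proof}

\end{document}
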